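\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{Exact Least-Favorable Laws for $\ell_\infty$ Estimation\\ over Hierarchies and Classes of VC Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst case for estimating, in sup-norm, the probabilities of all sets in a hierarchy, that is, a family in which any two sets are nested or disjoint. Distribution estimation in $\ell_\infty$ and in Kolmogorov distance are special cases. Over all hierarchies and all distributions, the least-favorable limit law of the error is Kolmogorov's. For two samples of equal size, the corresponding statement holds at every sample size. We deduce that the Dvoretzky--Kiefer--Wolfowitz--Massart bound $2e^{-2n\varepsilon^2}$ holds for every hierarchy once $n$ exceeds a universal constant. We also solve the one-sided problem over all classes of VC dimension one: at confidence levels above $1/2$ the worst case is a scaled $\chi_3$ law, attained by thresholds with fair-coin labels. Finally, we extend the distribution-dependent and fully empirical $\ell_\infty$ bounds to hierarchies, with no dependence on their depth or size.
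\end{abstract}

\section{Introduction}

Let $P_n$ be the empirical measure of $n$ independent draws from $P$. The $\ell_\infty$ error of the empirical distribution on a countable alphabet is the uniform deviation
\[
D_n(\cC,P)=\sup_{A\in\cC}|P_n(A)-P(A)|
\]
over the class $\cC$ of singletons. Large alphabets usually come with more structure: diagnoses are grouped into categories, addresses into subnets, and strings by their prefixes. One then needs a guarantee for all groups at all levels at once. Such a family of groups is a tree. The singletons form a star, and the half-lines of the Kolmogorov--Smirnov statistic form a chain.

For the singletons, \citet{KP} asked for the least-favorable distribution and for fully empirical bounds. \citet{CKL} addressed both questions up to universal constants. In particular, they showed that the fair coin has the largest expected error up to a constant factor. A statement of that kind gives a rate. A confidence radius or a critical value requires more, namely the worst-case \emph{law} of the error.

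This paper finds that law when the class, as well as the distribution, is chosen adversarially. The singletons belong to two natural families of classes: hierarchies, and classes of VC dimension one. Neither family contains the other, and each has an explicit extremal law. For hierarchies, the answer is that branching never increases the worst-case error in the limit, although a tree may contain arbitrarily many chains.

\paragraph{Contributions (informal).}
\begin{itemize}
\item \textbf{Kolmogorov's law is least favorable.} The asymptotic Kolmogorov--Smirnov critical values are valid uniformly over all hierarchies and distributions. The exact two-sample critical values are valid for every $n$, even for a tree built from the pooled data.
\item \textbf{Massart's inequality on every hierarchy.} For $n\ge n_0$ and all $\varepsilon>0$, the error exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Both constants are optimal.
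\item \textbf{The exact VC inequality in dimension one.} Thresholds with fair-coin labels have the largest one-sided deviation. This follows from a sharp version of the Sauer--Shelah lemma for Hamming neighborhoods.
\item \textbf{Distribution-dependent and empirical bounds.} The expected error over a finite hierarchy is within a factor $16$ of the $\ell_\infty$ error of one explicit vector. We also give a fully empirical radius for hierarchies.
\end{itemize}

\section{Main Results}

\paragraph{Setting.}
Let $X_1,\dots,X_n$ be i.i.d.\ from a distribution $P$ on a measurable space $\cX$. All classes are countable families of measurable sets. Along with $D_n(\cC,P)$ we consider
\[
D_n^+(\cC,P)=\sup_{A\in\cC}\bigl(P_n(A)-P(A)\bigr).
\]
A class $\cH$ is a \emph{hierarchy} (or laminar family) if any two of its members are nested or disjoint. A class has VC dimension at most one if it shatters no pair of points.

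Let $B$ be a standard Brownian bridge and $\kappa=\sup_{0\le u\le1}|B(u)|$. The variable $\kappa$ has Kolmogorov's law,
\begin{equation}\label{eq:kappa}
\PP(\kappa>t)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2t^2}<2e^{-2t^2},\qquad t>0.
\end{equation}
We write $\chi_3$ for the length of a standard Gaussian vector in $\mathbb R^3$, and $[m]=\{1,\dots,m\}$.

\subsection{The least-favorable hierarchy}

\begin{theorem}[Kolmogorov's law is least favorable]\label{thm:kolm}
\leavevmode
\begin{enumerate}
\item[(a)] For every hierarchy $\cH$, every $P$, every $n\ge2$ and all $t,x>0$,
\begin{equation}\label{eq:finite}
\PP\Bigl(D_n(\cH,P)>\frac t{\sqrt n}+\frac{24\log n+2x}{n}\Bigr)\le\PP(\kappa>t)+2e^{-x/6}.
\end{equation}
Moreover, for every $t>0$,
\[
\lim_{n\to\infty}\ \sup_{\cH,P}\ \PP\bigl(\sqrt n\,D_n(\cH,P)>t\bigr)=\PP(\kappa>t).
\]
\item[(b)] Let $P_n'$ be the empirical measure of a second, independent sample of size $n$ from $P$. Let $\cH$ be a hierarchy, which may depend on the pooled sample through $P_n+P_n'$. For every $n\ge1$ and every integer $a\ge1$,
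\[
\PP\Bigl(\sup_{A\in\cH}|P_n(A)-P_n'(A)|>\frac an\Bigr)
\le 2\sum_{k\ge1}(-1)^{k-1}\binom{2n}{n+k(a+1)}\Big/\binom{2n}{n}.
\]
Equality holds for half-lines and continuous $P$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
Part (b) gives a distribution-free two-sample test on an arbitrary space. Build any hierarchical clustering or spanning tree of the pooled points, compute the largest discrepancy over its clusters or edge cuts, and compare it with the classical Kolmogorov--Smirnov table.

\subsection{Massart's inequality for every hierarchy}

The correction terms in \eqref{eq:finite} can be removed, at all confidence levels simultaneously, if Kolmogorov's series is replaced by its first term.

\begin{theorem}[DKW--Massart inequality for hierarchies]\label{thm:massart}
There is a universal $n_0$ such that for all $n\ge n_0$, every hierarchy $\cH$, every $P$ and every $\varepsilon>0$,
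\[
\PP\bigl(D_n(\cH,P)>\varepsilon\bigr)\le2e^{-2n\varepsilon^2}.
\]
In particular, for every distribution $p$ on $\mathbb N$ and every $\delta\in(0,1)$, the empirical distribution $\hat p$ satisfies $\|\hat p-p\|_\infty\le\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Remark.}
By Theorem~\ref{thm:kolm}(a), the exponent cannot be increased and the leading factor cannot be decreased. Some restriction on $n$ is necessary, unlike for half-lines. If $n=3$ and $p$ is uniform on seven symbols, then $\|\hat p-p\|_\infty\ge11/21$ with probability $19/49>0.387$, whereas $2e^{-6(11/21)^2}<0.386$. Our proof uses compactness and does not give a numerical value of $n_0$.

Theorems~\ref{thm:kolm} and~\ref{thm:massart} also hold for every class of \emph{dual} VC dimension at most one, meaning that no two members cut $\cX$ into four nonempty parts. Indeed, complementing the members that contain a fixed point turns such a class into a hierarchy and does not change the absolute deviations.

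\subsection{The least-favorable class of VC dimension one}

Let $t_*\approx0.77$ be half the median of $\chi_3$.

\begin{theorem}[Exact VC inequality in dimension one]\label{thm:vc}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cF\subseteq\{-1,1\}^m$ have VC dimension at most one. For every integer $0\le r\le m/2$, the number of points of $\{-1,1\}^m$ within Hamming distance $r$ of $\cF$ is at most
\[
\sum_{j=0}^r(m-2j+1)\left[\binom mj-\binom m{j-1}\right].
\]
Equality holds for the $m+1$ thresholds $(1,\dots,1,-1,\dots,-1)$.
\item[(b)] For every $t>t_*$,
\[
\lim_{n\to\infty}\ \sup_{\cC,P}\ \PP\bigl(\sqrt n\,D_n^+(\cC,P)>t\bigr)=\PP(\chi_3>2t),
\]
where $\cC$ ranges over all classes of VC dimension at most one. The limit is attained by the uniform distribution on $[0,1]\times\{-1,1\}$ and the sets
\[
A_u=\bigl([0,u]\times\{1\}\bigr)\cup\bigl((u,1]\times\{-1\}\bigr),\qquad u\in[0,1]\cap\mathbb Q.
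\]
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
The case $r=0$ of (a) is the Sauer--Shelah bound $|\cF|\le m+1$. In (b), $A_u$ is the event that a threshold classifier correctly predicts a fair-coin label. Thus the fair coin, which is least favorable up to constants for the singletons, appears in the exact extremizer of the larger problem. The extremizer depends on neither $n$ nor $t$. For example, the worst-case generalization gap of a hypothesis class of VC dimension one, at confidence $95\%$, is asymptotic to $c/\sqrt n$ with $c\approx1.398$.

\subsection{Distribution-dependent and fully empirical bounds}

We say that $\cH$ has \emph{top level} $A_1,A_2,\dots$ if these are disjoint members of $\cH$ and every member is contained in one of them. Put
\[
p_i=P(A_i),\qquad \hat p_i=P_n(A_i),\qquad p^*=\max_ip_i,\qquad \Delta_n(p)=\E\sup_i|\hat p_i-p_i|,
\]
and let $h(z)=(1+z)\log(1+z)-z$.

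\begin{theorem}[Reduction to $\ell_\infty$ estimation]\label{thm:local}
Let $\cH$ be a hierarchy with top level $A_1,A_2,\dots$, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $\varepsilon>0$ and $n\varepsilon^2\ge2(p^*+\varepsilon)$, then
\[
\PP\bigl(D_n(\cH,P)>\varepsilon\bigr)\le2\sum_{i:\,p_i>0}e^{-np_ih(\varepsilon/p_i)}.
\]
\item[(b)] If $p^*\le1/2$, then $\Delta_n(p)\le\E D_n(\cH,P)\le16\,\Delta_n(p)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
The right-hand side of (a) is what Bennett's inequality and a union bound give for the top level alone. Part (b) covers every finite hierarchy: the members of probability greater than $1/2$ form a chain, and replacing them by their complements gives a hierarchy with $p^*\le1/2$ and the same $D_n$. Estimates of $\Delta_n(p)$, such as those of \citet{BV} and \citet{CKL}, therefore transfer to trees.

\begin{corollary}[Fully empirical bound]\label{cor:emp}
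In the setting of Theorem~\ref{thm:local}, let $\hat p_{[1]}\ge\hat p_{[2]}\ge\cdots$ be the sorted top-level frequencies, padded with zeros. For $\delta\in(0,1)$ put $\ell_j=\log(6j(j+1)/\delta)$. With probability at least $1-\delta$,
\[
D_n(\cH,P)\le2\max_{j\le n}\sqrt{\frac{\hat p_{[j]}\,\ell_j}{n}}+\frac{7\ell_n}{n}.
\]
\end{corollary}

\section{Related Work}

For the singletons, the distribution-free radii in \citet{KP} are $(1+\sqrt{\log(1/\delta)/2})/\sqrt n$ and, up to lower-order terms, $\sqrt{(1+\log(1/\delta))/n}$. At $\delta=0.05$ the coefficients of $n^{-1/2}$ are $2.22$ and $2.00$, against $1.36$ in Theorem~\ref{thm:massart}. \citet{Thompson} and \citet{FS} give smaller asymptotic radii for the singletons at a fixed level. We do not determine the exact worst case of that class alone. The distribution-dependent theory of \citet{CKL} builds on the local Glivenko--Cantelli bounds of \citet{CK} and \citet{BV}. Corollary~\ref{cor:emp} is a hierarchical counterpart of their empirical bound.

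For a chain, Theorem~\ref{thm:massart} holds for all $n$. This is the inequality of \citet{DKW} with the constant of \citet{Massart}, which we use as an ingredient. \citet{Reeve} gave a short proof of it by a reverse martingale, and we run the same martingale along all branches of a tree to prove Theorem~\ref{thm:local}(a). The members of a finite hierarchy can be represented by intervals. This observation alone gives the bound $2e^{-n\varepsilon^2/2}$, and domination by the statistic of \citet{Kuiper}, whose limiting tail is asymptotic to $8t^2e^{-2t^2}$. For classes of VC dimension $d$, \citet{Talagrand} proved bounds of the form $K_d\,t^{2d-1}e^{-2t^2}$ for $t\ge1$, with $K_d$ unspecified. An earlier exact extremal result is due to \citet{AB}, who found the least-favorable distribution for bivariate distribution functions. We know of no previous exact solution in which the class ranges over all hierarchies or all classes of a given VC dimension. Two-sample tests based on spanning trees go back to \citet{FR}.

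Extremality of paths has been studied for the \emph{range} of graph-indexed random walks since \citet{BHM}; see \citet{WXZ}, \citet{BJM} and \citet{Zhu}. The statistic behind Theorem~\ref{thm:vc}(a) has the same mean as the range of a tree-indexed walk, so the comparison of its means follows from \citet{WXZ}. Its law is different, and it is the law that we need. The operation of joining two pendant paths appears in \citet{BJM}; we analyze it through the transform $2M-S$ of \citet{Pitman}. The monotonicity used for hierarchies is an instance of total positivity \citep{Karlin}.

\section{Proofs}

The events $\{D_n>\varepsilon\}$ and $\{D_n^+>\varepsilon\}$ are increasing unions of the same events for finite subclasses. It therefore suffices to bound their probabilities for finite classes.

We identify a finite hierarchy with a hierarchy on the atoms of positive probability of the algebra it generates. List these atoms in depth-first order and assign them consecutive half-open subintervals of $(0,1]$, with lengths equal to their probabilities. Each member then becomes an interval. So we may assume that $P$ is uniform on $(0,1]$ and that $\cH$ consists of intervals. In this case $F_n$ denotes the empirical distribution function.

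For $\sigma\in\{-1,1\}^m$ and $A\subseteq[m]$ we write $\sigma(A)=\sum_{i\in A}\sigma_i$ and $S_k=\sigma([k])$, with $S_0=0$.

\subsection{Proof of Theorem~\ref{thm:kolm}}

Fix an integer $a\ge1$. Let $u_m(y)$ be the number of $\pm1$ paths of length $m$ from $0$ to $y$ that stay in $[-a,a]$. The function $u_m$ on $\mathbb Z$ is even, and it vanishes unless $|y|\le a$ and $y\equiv m\pmod2$. The main step compares two chains placed side by side with one long chain.

\begin{lemma}\label{lem:conv}
For all $k,l\ge0$ and $y\in\mathbb Z$, we have $(u_k*u_l)(y)\ge u_{k+l}(y)$.
\end{lemma}

\begin{proof}
Put $m=k+l$. We may assume $k\le l$, $0\le y\le a$ and $y\equiv m\pmod2$. Let $\delta_z$ be the unit mass at $z$. Extending each path by one step and deleting those that exit gives
\[
u_{j+1}=u_j*(\delta_1+\delta_{-1})-u_j(a)\,(\delta_{a+1}+\delta_{-a-1}).
\]
Set $x=a+1-y$. For every $j$,
\[
\bigl(u_j*(\delta_{a+1}+\delta_{-a-1})\bigr)(y)=u_j(y-a-1)+u_j(y+a+1)=u_j(x).
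\]
Define $\Gamma(j)=(u_j*u_{m-j})(y)$. Apply the recursion to $u_{j+1}$ in $\Gamma(j+1)$ and to $u_{m-j}$ in $\Gamma(j)$. The terms containing $\delta_1+\delta_{-1}$ cancel, leaving
\[
\Gamma(j+1)-\Gamma(j)=\alpha_j-\beta_j,\qquad
\alpha_j=u_j(x)\,u_{m-1-j}(a),\quad \beta_j=u_j(a)\,u_{m-1-j}(x).
\]
We must show that $\Gamma(k)-\Gamma(0)=\sum_{j<k}(\alpha_j-\beta_j)\ge0$. Note that $j\le m-1-j$ for $j<k$.

If $y=0$, then $x=a+1$ and all terms vanish.

If $y$ is odd, then $x\le a$, and $j$ and $m-1-j$ have the same parity. Lemma~\ref{lem:tp} gives $\beta_j\le\alpha_j$.

If $y\ge2$ is even, then $x\le a-1$, and $j-1$ and $m-1-j$ have the same parity. We have $\beta_0=0$, and $u_i(a)=u_{i-1}(a-1)$ for all $i\ge1$. For $1\le j<k$, Lemma~\ref{lem:tp} therefore gives
\[
\beta_j=u_{j-1}(a-1)\,u_{m-1-j}(x)\le u_{j-1}(x)\,u_{m-1-j}(a-1)=\alpha_{j-1}.
\]
In each case the sum is nonnegative.
\end{proof}

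\begin{proposition}\label{prop:count}
For a hierarchy $\cH$ on $[m]$, let $N_\cH(y)$ be the number of $\sigma\in\{-1,1\}^m$ such that $S_m=y$ and $|\sigma(A)|\le a$ for all $A\in\cH$. Then $N_\cH(y)\ge u_m(y)$ for all $y\in\mathbb Z$.
\end{proposition}

\begin{proof}
We use induction on $m$. The cases $m=1$ and $|y|>a$ are immediate. For $|y|\le a$, deleting $\emptyset$ and $[m]$ from $\cH$ does not change $N_\cH(y)$. Let $A$ be a maximal remaining member, or any nonempty proper subset of $[m]$ if none remains. Every remaining member lies in $A$ or in its complement. Thus the family splits into hierarchies $\cH_1$ on $A$ and $\cH_2$ on $[m]\setminus A$. By induction and Lemma~\ref{lem:conv},
\[
N_\cH(y)=(N_{\cH_1}*N_{\cH_2})(y)\ge(u_{|A|}*u_{m-|A|})(y)\ge u_m(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kolm}]
Let $m$ be even and let $\sigma$ be uniform on the sign vectors with $S_m=0$. Proposition~\ref{prop:count} with $y=0$ says that, for every hierarchy $\cH$ on $[m]$,
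\begin{equation}\label{eq:bridge}
\PP\Bigl(\max_{A\in\cH}|\sigma(A)|>a\Bigr)\le\PP\Bigl(\max_{k\le m}|S_k|>a\Bigr).
\end{equation}

\paragraph{Two samples.}
List the $m=2n$ pooled observations in uniformly random order, and let $\sigma_i=\pm1$ record which sample the $i$th one came from. Given the list, $\sigma$ is uniform on the vectors with $S_m=0$, and $\cH$ induces a fixed hierarchy on $[m]$. The sum of the signs of the points in $A$ is $n(P_n(A)-P_n'(A))$, so \eqref{eq:bridge} applies. Its right-hand side is the tail of the classical two-sample statistic for continuous $P$. It equals the expression in (b) by the formula of \citet{GK}.

\paragraph{One sample.}
Let $\cH$ be a finite hierarchy of intervals, and write $B(I)=B(v)-B(u)$ for $I=(u,v]$. Apply \eqref{eq:bridge} to the sets $\{i:i/m\in I\}$, $I\in\cH$, with $a=\lfloor t\sqrt m\rfloor$. As $m\to\infty$, the process $S_{\lfloor mu\rfloor}/\sqrt m$ converges weakly to $B$ \citep[Theorem~24.1]{Billingsley}. Since the law of $\kappa$ is continuous, the portmanteau theorem gives
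\[
\PP\Bigl(\max_{I\in\cH}|B(I)|>t\Bigr)\le\PP(\kappa>t).
\]
Under the coupling of Lemma~\ref{lem:known}(i), with probability at least $1-2e^{-x/6}$,
\[
D_n(\cH,P)\le\frac1{\sqrt n}\max_{I\in\cH}|B(I)|+\frac{2(12\log n+x)}n.
\]
This proves \eqref{eq:finite}. Taking $x=n^{1/4}$ gives the upper bound in the limit statement. The matching lower bound is Kolmogorov's theorem, applied to the chain of intervals $(0,u]$ with rational $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:massart}}

For bounded $\sqrt n\,\varepsilon$ the theorem will follow from the strict inequality in \eqref{eq:kappa}. In the tail, a side branch of the tree can contribute more than that slack. The next lemma shows that a large side branch also removes a long piece from the main chain. We will show that this saves more probability than the side branches add.

For a function $f$ on $[0,1]$, put $\osc_r(f)=\sup_{|u-v|\le r}|f(u)-f(v)|$.

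\begin{lemma}\label{lem:spine}
Let $\cH$ be a finite hierarchy with at least three atoms of positive probability. There are numbers $x,r$ with $0<r\le\min(x,\,1-x-r)$, and a coupling with a uniform sample, such that
\[
D_n(\cH,P)\le\max\Bigl\{\sup_{u\notin(x,x+r)}|F_n(u)-u|,\ \osc_r(F_n-\mathrm{id})\Bigr\}.
\]
\end{lemma}

\begin{proof}
Enlarge $\cH$ to a rooted binary tree of sets whose leaves are the atoms, and suppress the root. In the resulting tree all internal vertices have degree three. Each edge splits the atoms into two sets with the same absolute deviation, and $D_n(\cH,P)$ is at most the largest of these deviations.

For an internal vertex $v$, let $\mu(v)$ be the smallest probability of its three branches. Choose $v$ to maximize $\mu$, and put $r=\mu(v)>0$. Form a path between two leaves, the \emph{spine}, as follows. Leave $v$ along its two heavier branches, and at each later vertex enter the heavier of the two forward branches.

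One branch hangs off the spine at each of its internal vertices $w$. This branch has probability at most $r$. For $w=v$ this is the definition of $r$. For $w\ne v$, the backward branch at $w$ contains two branches of $v$, so it has probability at least $2r>r$. If the hanging branch had probability greater than $r$, all three branches at $w$ would, contradicting the choice of $v$.

Lay out the atoms in $(0,1]$ in the order of the spine, using depth-first order within each hanging branch. Let $(x,x+r]$ be the branch hanging at $v$. The other two branches at $v$ have probabilities $x$ and $1-x-r$, both at least $r$. An edge of the spine cuts off an interval $(0,u]$ with $u\notin(x,x+r)$. Every other edge cuts off an interval of length at most $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Suppose the theorem is false. Then along a sequence $n\to\infty$ there are finite hierarchies, distributions and numbers $\varepsilon_n\in(0,1)$ with
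\begin{equation}\label{eq:contra}
\PP(D_n>\varepsilon_n)>2e^{-2t_n^2},\qquad t_n=\sqrt n\,\varepsilon_n.
\end{equation}
By Hoeffding's inequality, each of these hierarchies has at least three atoms of positive probability. Let $x_n,r_n$ be given by Lemma~\ref{lem:spine}. Passing to a subsequence, assume that
\[
t_n\to t\in[0,\infty],\qquad\varepsilon_n\to\varepsilon\in[0,1],\qquad x_n\to x,\qquad r_n\to r\in[0,1/3].
\]

\paragraph{Case 1: $t<\infty$.}
Here $t>0$, because $2e^{-2t_n^2}<1$. By \eqref{eq:finite} and \eqref{eq:kappa},
\[
\limsup_n\PP(D_n>\varepsilon_n)\le\PP(\kappa>t)<2e^{-2t^2},
\]
which contradicts \eqref{eq:contra}.

\paragraph{Case 2: $\varepsilon>0$.}
If some interval has absolute deviation greater than $\varepsilon_n$, then rounding its endpoints outward or inward gives an interval with endpoints in $\{0,1/n,\dots,1\}$ and absolute deviation greater than $\varepsilon_n-2/n$. There are at most $(n+1)^2$ such intervals. Lemma~\ref{lem:known}(iii) gives
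\[
\PP(D_n>\varepsilon_n)\le\exp\bigl(-n(2\varepsilon^2+\tfrac49\varepsilon^4-o(1))\bigr),
\]
which again contradicts \eqref{eq:contra}.

\paragraph{Case 3: $t=\infty$ and $\varepsilon=0$.}
Put $f_n=(F_n-\mathrm{id})/\varepsilon_n$ and define the events
\[
E^+=\{\sup f_n>1\},\qquad E^-=\{\inf f_n<-1\},\qquad
E^0=\Bigl\{\sup_{u\notin(x_n,x_n+r_n)}|f_n(u)|>1\Bigr\}.
\]
The events $E^0$ and $E^+\setminus E^0$ are disjoint subsets of $E^+\cup E^-$. Also $\PP(E^\pm)\le e^{-2t_n^2}$ by Lemma~\ref{lem:known}(ii). Lemma~\ref{lem:spine} and inclusion--exclusion yield
\begin{equation}\label{eq:balance}
\PP(D_n>\varepsilon_n)\le2e^{-2t_n^2}-\PP(E^+\cap E^-)-\PP(E^+\setminus E^0)+\PP(\osc_{r_n}(f_n)>1).
\end{equation}
Let $c(u)=1/(2u(1-u))$ and $J(g)=\frac12\int_0^1g'(u)^2\,du$. By Lemma~\ref{lem:mdp}, for every fixed $\rho\in(r,1/2)$ the last term in \eqref{eq:balance} is at most $\exp(-(c(\rho)-o(1))t_n^2)$. We show that one of the two subtracted terms is eventually larger.

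Suppose $r=0$. Fix a piecewise linear $g$ with $g(0)=g(1)=0$, $\sup g>1$ and $\inf g<-1$. If $f_n$ is close enough to $g$ in sup-norm, then $E^+\cap E^-$ occurs. By Lemma~\ref{lem:mdp},
\[
\PP(E^+\cap E^-)\ge\exp\bigl(-(J(g)+o(1))t_n^2\bigr).
\]
It suffices to choose $\rho$ so small that $c(\rho)>J(g)$.

Suppose $r>0$, and put $w=x+r/2$. Then $\min(w,1-w)\ge3r/2$, so $c(w)<c(r)$. Choose $b>1$ and $\rho\in(r,1/2)$ such that
\[
b(1-r/4)<1,\qquad b^2c(w)<c(\rho).
\]
Let $g$ be the tent function with $g(0)=g(1)=0$ and peak $g(w)=b$. Then $J(g)=b^2c(w)$, and $0\le g\le b(1-r/4)$ outside $(w-r/4,w+r/4)$. For large $n$, this interval is contained in $(x_n,x_n+r_n)$. Hence $E^+\setminus E^0$ occurs whenever $f_n$ lies in a fixed small ball around $g$, and
\[
\PP(E^+\setminus E^0)\ge\exp\bigl(-(b^2c(w)+o(1))t_n^2\bigr).
\]

In both situations the right-hand side of \eqref{eq:balance} is less than $2e^{-2t_n^2}$ for large $n$. This contradicts \eqref{eq:contra}.
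\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

\begin{proof}[Proof of part (a)]
Let $\sigma$ be uniform on $\{-1,1\}^m$. Its distance from $\cF$ is $(m-\max_{f\in\cF}\langle\sigma,f\rangle)/2$. We prove the stochastic domination
\begin{equation}\label{eq:dom}
\max_{f\in\cF}\langle\sigma,f\rangle\ \le_{\mathrm{st}}\ \max_{0\le k\le m}(2S_k-S_m).
\end{equation}
The right-hand side is the same statistic for the class of thresholds.

\paragraph{A reflection identity.}
Consider a simple random walk of length $k$, with maximum $M$ (including time zero) and endpoint $\xi$. Put $R=2M-\xi$, so that $0\le M\le R$ and $R\equiv k\pmod2$. By the reflection principle, the number of paths with given admissible values of $M$ and $R$ is
\begin{equation}\label{eq:refl}
\binom{k}{(k-R)/2}-\binom{k}{(k-R)/2-1}.
\end{equation}
Thus, given $R$, the maximum $M$ is uniform on $\{0,\dots,R\}$. Taking $k=m$ and $R=m-2j$, and summing over $M$, shows that exactly $(m-2j+1)\bigl[\binom mj-\binom m{j-1}\bigr]$ points lie at distance $j$ from the thresholds. So (a) follows from \eqref{eq:dom}.

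\paragraph{Reduction to a tree.}
We recall the tree structure of classes of VC dimension one; see, e.g., \citet{BenDavid}. After flipping coordinates, assume that $(-1,\dots,-1)\in\cF$. Identify $f$ with the set $\{i:f_i=1\}$, and put $\cF_i=\{f\in\cF:i\in f\}$. No pair of coordinates is shattered, so any two of the families $\cF_i$ are nested or disjoint.

Relabel so that $|\cF_1|\ge\dots\ge|\cF_m|$. Define a tree $T$ on $\{0,\dots,m\}$ in which edge $i$ joins vertex $i$ to the largest $j\in[i-1]$ with $\cF_j\supseteq\cF_i$, or to $0$ if there is no such $j$. Let $f=\{i_1<\dots<i_k\}\in\cF$. Then $\cF_{i_1}\supseteq\dots\supseteq\cF_{i_k}$, and every $j$ with $\cF_j\supseteq\cF_{i_l}$ belongs to $f$. Hence $f$ is the edge set of the path from $0$ to $i_k$.

Let $W(v)$ be the sum of the signs along the path from the root to $v$. We have shown that
\[
\max_{f\in\cF}\langle\sigma,f\rangle\le Q_T:=2\max_vW(v)-S_m.
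\]
The law of $Q_T$ does not depend on the root, since moving the root amounts to flipping the signs on the path between the old and new roots. If $T$ is a path, then $Q_T$ has the law of the right-hand side of \eqref{eq:dom}.

\paragraph{Joining two pendant paths.}
If $T$ is not a path, some vertex of degree at least three has two pendant paths attached to it. Root $T$ there. Let $T'$ be obtained by detaching the second path and attaching it to the tip of the first. The tree $T'$ has one leaf fewer, so by induction it suffices to prove $Q_T\le_{\mathrm{st}}Q_{T'}$.

Let $(M,\xi,R)$ and $(M',\xi',R')$ be the quantities above for the walks along the two pendant paths. Let $M_0$ be the maximum of $W$ on the rest of $T$, including the root, and let $Y_0$ be the sum of the signs there. Then
\begin{align*}
Q_T&=2\max(M_0,\,M,\,M')-\xi-\xi'-Y_0,\\
Q_{T'}&=2\max(M_0,\,M,\,\xi+M')-\xi-\xi'-Y_0.
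\end{align*}
Substitute $\xi=2M-R$ and $\xi'=2M'-R'$, and put $K=R+R'+2M_0-Y_0$. This gives
\begin{align*}
(K-Q_T)/2&=\min(M+M',\ M_0+M',\ M_0+M),\\
(K-Q_{T'})/2&=\min(M+M',\ M_0+M',\ M_0+R-M).
\end{align*}
Condition on $R$ and on all signs outside the first path. Then $K$, $M_0$ and $M'$ are fixed, and $M$ is uniform on $\{0,\dots,R\}$ by \eqref{eq:refl}. For any $z$, consider the events
\[
U=\{M+M'>z\},\qquad V=\{M_0+M>z\},\qquad V'=\{M_0+R-M>z\}.
\]
The events $U$ and $V$ are nested, and $V$ and $V'$ have the same conditional probability. Therefore, conditionally,
\[
\PP(U\cap V)=\min(\PP(U),\PP(V'))\ge\PP(U\cap V').
\]
The first minimum thus stochastically dominates the second, and $Q_T\le_{\mathrm{st}}Q_{T'}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $G_P$ be the centered Gaussian process with covariance $P(A\cap A')-P(A)P(A')$. We first prove that every class $\cC$ of VC dimension at most one satisfies
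\begin{equation}\label{eq:gauss}
\PP\Bigl(\sup_{A\in\cC}G_P(A)>t\Bigr)\le\PP(\chi_3>2t),\qquad t\ge t_*.
\end{equation}
We may assume that $\cC$ is finite.

\paragraph{White noise.}
Let the atoms generated by $\cC$ have probabilities $q_1,\dots,q_k$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$. Put $\zeta(A)=\sum_j\sqrt{q_j}\gamma_j$, with the sum over the atoms contained in $A$, and let $Z=\zeta(\cX)$. We realize $G_P$ as $G_P(A)=\zeta(A)-P(A)Z$. This process is independent of the standard Gaussian variable $Z$.

Replace atom $j$ by $\lfloor mq_j\rfloor$ points, and apply \eqref{eq:dom} to the vectors $2\cdot\one_A-1$ on these points. Divide by $\sqrt m$ and let $m\to\infty$. The right-hand side converges in law to $2\sup_{u\le1}\omega(u)-\omega(1)$ for a standard Brownian motion $\omega$. This variable has the law of $\chi_3$ \citep{Pitman}. By the central limit theorem on the left-hand side,
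\begin{equation}\label{eq:white}
\max_{A\in\cC}\bigl(2G_P(A)+(2P(A)-1)Z\bigr)=\max_{A\in\cC}\bigl(2\zeta(A)-Z\bigr)\ \le_{\mathrm{st}}\ \chi_3.
\end{equation}

\paragraph{Removing $Z$.}
Define
\[
\psi(z)=\PP\Bigl(\max_{A\in\cC}\bigl(2G_P(A)+(2P(A)-1)z\bigr)\le2t\Bigr).
\]
By \eqref{eq:white}, $\E\psi(Z)\ge\PP(\chi_3\le2t)\ge1/2$. If $G_P\equiv0$ on $\cC$, then \eqref{eq:gauss} is trivial. Otherwise $\psi<1$ everywhere. Also $\psi>0$ near $0$, because $t>0$.

The condition defining $\psi$ describes a convex set of pairs $(\gamma,z)$. By Lemma~\ref{lem:known}(iv), $\varphi=\Phi^{-1}\circ\psi$ is concave on the interval $\{\psi>0\}$. A supporting line at $0$ gives a number $b$ with $\psi(z)\le\Phi(\varphi(0)+bz)$ for all $z$. Hence
\[
\frac12\le\PP(\chi_3\le2t)\le\E\,\Phi(\varphi(0)+bZ)=\Phi\Bigl(\frac{\varphi(0)}{\sqrt{1+b^2}}\Bigr).
\]
This forces $\varphi(0)\ge0$, so the last expression is at most $\Phi(\varphi(0))=\psi(0)$. This proves \eqref{eq:gauss}.

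\paragraph{Passing to the empirical process.}
Take any sequence of pairs $(\cC^{(n)},P^{(n)})$, placed on disjoint spaces. The union $\cC$ of the classes $\cC^{(n)}$ has VC dimension at most two. Indeed, a shattered set of $k$ points lies in one of the spaces, where $\cC$ has at most $k+2$ traces on it.

The map $g\mapsto\sup_{A\in\cC^{(n)}}g(A)$ is $1$-Lipschitz on $\ell_\infty(\cC)$. Lemma~\ref{lem:known}(v) and \eqref{eq:gauss} therefore give, for $t_*\le t'<t$,
\[
\limsup_n\PP\bigl(\sqrt n\,D_n^+(\cC^{(n)},P^{(n)})>t\bigr)\le\PP(\chi_3>2t').
\]
Letting $t'\uparrow t$ proves the upper bound.

Finally, the sets $A_u$ are the symmetric differences of a chain with a fixed set, so their class has VC dimension one. They satisfy $P(A_u)=1/2$ and $P(A_u\cap A_v)=(1-|u-v|)/2$. The process $2G_P(A_u)$ thus has covariance $1-2|u-v|$, as does $2\omega(u)-\omega(1)$. Its supremum has the law of $\chi_3$, and Lemma~\ref{lem:known}(v) shows that the limit is attained.
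\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}[Proof of part (a)]
Fix $i$, write $p=p_i>0$, and consider finitely many members of positive probability contained in $A_i$. It suffices to bound the probability of a deviation in each direction by $e^{-nph(\varepsilon/p)}$.

For $P(A)>\max(0,-\lambda)$, define, as in \citet{Reeve},
\[
L_\lambda(A)=(1+\lambda)^{-n}\bigl(1+\lambda/P(A)\bigr)^{nP_n(A)}.
\]
Along a decreasing chain of such sets, $L_\lambda$ is a nonnegative martingale of mean one. This is because, given the earlier counts, the count of the next set $A'\subset A$ is binomial with parameters $nP_n(A)$ and $P(A')/P(A)$.

\paragraph{Upper deviations.}
Take $\lambda=\varepsilon$. Call $A$ bad if $P_n(A)>P(A)+\varepsilon$, and let $\mathcal B$ be the family of maximal bad members. For each $x\in A_i$, the members containing $x$ form a chain. Stopping at its first bad member gives $\E\sum_{A\in\mathcal B}\one_A(x)L_\lambda(A)\le1$. Integrating over $x\in A_i$, we obtain
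\begin{equation}\label{eq:line}
\E\sum_{A\in\mathcal B}P(A)L_\lambda(A)\le p.
\end{equation}
A bad set of probability $u$ satisfies $uL_\lambda(A)\ge ue^{nuh(\varepsilon/u)}$. With $z=\varepsilon/u$, the inequality $z-\log(1+z)\ge z^2/(2(1+z))$ gives, for $0<u\le p$,
\[
u\frac{d}{du}\log\bigl(ue^{nuh(\varepsilon/u)}\bigr)=1-nu\bigl(z-\log(1+z)\bigr)\le1-\frac{n\varepsilon^2}{2(u+\varepsilon)}\le0.
\]
Every summand in \eqref{eq:line} is therefore at least $pe^{nph(\varepsilon/p)}$. Hence $\PP(\mathcal B\ne\emptyset)\le e^{-nph(\varepsilon/p)}$.

\paragraph{Lower deviations.}
Now call $A$ bad if $P_n(A)<P(A)-\varepsilon$. Only members of probability $u>\varepsilon$ can be bad, and for these \eqref{eq:line} holds with $\lambda=-\varepsilon$. A bad member satisfies
\[
uL_\lambda(A)\ge ue^{nuh(-\varepsilon/u)}\ge ue^{n\varepsilon^2/(2u)}\ge pe^{n\varepsilon^2/(2p)}\ge pe^{nph(\varepsilon/p)}.
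\]
Here we used $h(-z)\ge z^2/2$ for $0\le z<1$, then $u\le p\le n\varepsilon^2/2$, and then $h(z)\le z^2/2$ for $z\ge0$. The conclusion follows as before.
\end{proof}

\begin{proof}[Proof of part (b)]
The lower bound holds because $A_i\in\cH$. For the upper bound, fix a finite subfamily $\cH_0\subseteq\cH$. Let $\sigma_1,\dots,\sigma_n$ be independent signs and put $Y(A)=\sum_j\sigma_j\one_A(X_j)$.

We adapt L\'evy's reflection argument. Fix the sample, and list $\cH_0$ so that every set precedes its strict supersets. Consider the event that $A\subseteq A_i$ is the first set with $|Y(A)|>z$. Every earlier set is contained in $A$ or disjoint from it. Flipping the signs of all observations outside $A$ therefore preserves this event. Before or after the flip, we have $|Y(A_i)|\ge|Y(A)|$. Summing over $A$ gives
\[
\PP\Bigl(\max_{A\in\cH_0}|Y(A)|>z\Bigr)\le2\,\PP\Bigl(\sup_i|Y(A_i)|>z\Bigr).
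\]
By the standard symmetrization and desymmetrization inequalities,
\[
\E D_n(\cH_0,P)\le\frac4n\,\E\sup_i|Y(A_i)|\le8\Delta_n(p)+\frac{4p^*}n\,\E\Bigl|\sum_j\sigma_j\Bigr|.
\]
Let $\xi_j,\xi_j'$ be independent Bernoulli variables of mean $p^*$. The triangle inequality and Jensen's inequality give
\[
n\Delta_n(p)\ge\frac12\,\E\Bigl|\sum_j(\xi_j-\xi_j')\Bigr|
=\frac12\,\E\Bigl|\sum_j\sigma_j|\xi_j-\xi_j'|\Bigr|\ge p^*(1-p^*)\,\E\Bigl|\sum_j\sigma_j\Bigr|.
\]
Since $1-p^*\ge1/2$, we get $\E D_n(\cH_0,P)\le16\Delta_n(p)$. Monotone convergence completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:emp}}

\begin{proof}
Sort the $p_j$ in nonincreasing order and put
\[
\varepsilon=\max_{j\le n}\sqrt{2p_j\ell_j/n}+3\ell_n/n.
\]
Then $n\varepsilon^2\ge2\ell_j(p_j+\varepsilon)$ for $j\le n$. In particular, Theorem~\ref{thm:local}(a) applies. Since $h(z)\ge z^2/(2(1+z))$, the indices $j\le n$ contribute at most $2\sum_je^{-\ell_j}\le\delta/3$ to its bound.

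For $j>n$ we have $np_j\le1$. Also $n\varepsilon\ge3\ell_n\ge3\log12>e^2$. Hence
\[
e^{-np_jh(\varepsilon/p_j)}\le(ep_j/\varepsilon)^{n\varepsilon}\le np_je^{-n\varepsilon},
\]
and these indices contribute at most $2ne^{-\ell_n}\le\delta/3$.

At most $n$ indices have $p_j\ge8\ell_n/n$. For each of them, Chernoff's bound gives $\PP(\hat p_j<p_j/2)\le e^{-np_j/8}\le e^{-\ell_n}$. So with probability at least $1-\delta/3$ we have $p_j\le\max(2\hat p_j,8\ell_n/n)$ for all $j$. After sorting, $p_j\le\max(2\hat p_{[j]},8\ell_n/n)$ for all $j$. On this event, $\varepsilon$ is at most the stated radius.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Adler and Brown(1986)]{AB}
R.~J. Adler and L.~D. Brown. Tail behaviour for suprema of empirical processes. \emph{Ann. Probab.}, 14:1--30, 1986.

\bibitem[Ben-David(2015)]{BenDavid}
S.~Ben-David. 2 notes on classes with Vapnik--Chervonenkis dimension 1. arXiv:1507.05307, 2015.

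\bibitem[Benjamini et~al.(2000)]{BHM}
I.~Benjamini, O.~H\"aggstr\"om, and E.~Mossel. On random graph homomorphisms into $\mathbb Z$. \emph{J. Combin. Theory Ser. B}, 78:86--114, 2000.

\bibitem[Berger et~al.(2018)]{BJM}
A.~Berger, C.~Ji, and E.~Metz. On the distribution of range for tree-indexed random walks. arXiv:1808.04261, 2018.

\bibitem[Billingsley(1968)]{Billingsley}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem[Blanchard and Vor\'a\v{c}ek(2024)]{BV}
M.~Blanchard and V.~Vor\'a\v{c}ek. Tight bounds for local Glivenko--Cantelli. In \emph{ALT}, 2024. arXiv:2308.01896.

\bibitem[Bretagnolle and Massart(1989)]{BM}
J.~Bretagnolle and P.~Massart. Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.}, 17:239--256, 1989.

\bibitem[Cohen and Kontorovich(2023)]{CK}
D.~Cohen and A.~Kontorovich. Local Glivenko--Cantelli. In \emph{COLT}, 2023.

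\bibitem[Cohen et~al.(2026)]{CKL}
D.~Cohen, A.~Kontorovich, and Y.~Livshitz. Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509, 2026.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[Dvoretzky et~al.(1956)]{DKW}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 27:642--669, 1956.

\bibitem[Ehrhard(1983)]{Ehrhard}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.

\bibitem[Fedotov et~al.(2003)]{FHT}
A.~A. Fedotov, P.~Harremo\"es, and F.~Tops{\o}e. Refinements of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory}, 49:1491--1498, 2003.

\bibitem[Fitzpatrick and Scott(1987)]{FS}
S.~Fitzpatrick and A.~Scott. Quick simultaneous confidence intervals for multinomial proportions. \emph{J. Amer. Statist. Assoc.}, 82:875--878, 1987.

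\bibitem[Friedman and Rafsky(1979)]{FR}
J.~H. Friedman and L.~C. Rafsky. Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.}, 7:697--717, 1979.

\bibitem[Gnedenko and Korolyuk(1951)]{GK}
B.~V. Gnedenko and V.~S. Korolyuk. On the maximum discrepancy between two empirical distributions. \emph{Dokl. Akad. Nauk SSSR}, 80:525--528, 1951.

\bibitem[Karlin(1968)]{Karlin}
S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Kontorovich and Painsky(2025)]{KP}
A.~Kontorovich and A.~Painsky. Distribution estimation under the infinity norm. \emph{J. Mach. Learn. Res.}, 26, 2025. arXiv:2402.08422.

\bibitem[Kuiper(1960)]{Kuiper}
N.~H. Kuiper. Tests concerning random points on a circle. \emph{Nederl. Akad. Wetensch. Proc. Ser. A}, 63:38--47, 1960.

\bibitem[Massart(1990)]{Massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

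\bibitem[Pitman(1975)]{Pitman}
J.~W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. \emph{Adv. Appl. Probab.}, 7:511--526, 1975.

\bibitem[Reeve(2024)]{Reeve}
H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.

\bibitem[Talagrand(1994)]{Talagrand}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22:28--76, 1994.

\bibitem[Thompson(1987)]{Thompson}
S.~K. Thompson. Sample size for estimating multinomial proportions. \emph{Amer. Statist.}, 41:42--46, 1987.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Wu et~al.(2016)]{WXZ}
Y.~Wu, Z.~Xu, and Y.~Zhu. Average range of Lipschitz functions on trees. \emph{Mosc. J. Comb. Number Theory}, 6:96--116, 2016.

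\bibitem[Zhu(2026)]{Zhu}
Y.~Zhu. Paths maximize the expected range of graph-indexed random walks. arXiv:2609.19728, 2026.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Monotone likelihood ratio]\label{lem:tp}
If $0\le k\le l$, $k\equiv l\pmod2$ and $0\le x\le x'$, then $u_k(x')\,u_l(x)\le u_k(x)\,u_l(x')$.
\end{lemma}

\begin{proof}
We may assume $x<x'\le a$, since otherwise the two sides are equal. We use induction on $k$, with $l-k$ fixed. For $k=0$ the left-hand side is zero.

On $\{0,\dots,a\}$ we have $u_{j+1}(x)=\sum_zu_j(z)K(z,x)$. Here $K(1,0)=2$, $K(z,x)=1$ for all other pairs with $|z-x|=1$, and $K=0$ otherwise. By the Cauchy--Binet formula,
\begin{multline*}
u_{k+1}(x)u_{l+1}(x')-u_{k+1}(x')u_{l+1}(x)\\
=\sum_{z<z'}\bigl[u_k(z)u_l(z')-u_k(z')u_l(z)\bigr]\bigl[K(z,x)K(z',x')-K(z,x')K(z',x)\bigr].
\end{multline*}
The first bracket is nonnegative by induction. It vanishes unless $z\equiv z'\pmod2$, so only pairs with $z'\ge z+2$ contribute. For these, $K(z,x')K(z',x)\ne0$ would imply $x'\le z+1\le z'-1\le x$, which is false. So the second bracket is nonnegative as well.
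\end{proof}

\begin{lemma}[Results from the literature]\label{lem:known}
Let $F_n$ be the empirical distribution function of $n$ independent uniform variables, and let $\Phi$ be the standard normal distribution function.
\begin{enumerate}
\item[(i)] \textup{\citep{BM}} For $n\ge2$ there is a coupling of $F_n$ with a Brownian bridge $B$ such that, for all $x>0$,
\[
\PP\bigl(\|n(F_n-\mathrm{id})-\sqrt n\,B\|_\infty>12\log n+x\bigr)\le2e^{-x/6}.
\]
\item[(ii)] \textup{\citep{Massart}} If $\varepsilon>0$ and $e^{-2n\varepsilon^2}\le1/2$, then $\PP(\sup_u\pm(F_n(u)-u)>\varepsilon)\le e^{-2n\varepsilon^2}$ for each choice of sign.
\item[(iii)] \textup{(Chernoff's bound with a refinement of Pinsker's inequality; see \citealp{FHT})} For every interval $I$ and every $\eta>0$,
\[
\PP\bigl(|P_n(I)-P(I)|>\eta\bigr)\le2\exp\bigl(-n(2\eta^2+\tfrac49\eta^4)\bigr).
\]
\item[(iv)] \textup{\citep{Ehrhard}} If $\nu$ is the standard Gaussian measure on $\mathbb R^k$, the sets $K,K'$ are convex with positive measure, and $0<\theta<1$, then
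\[
\Phi^{-1}\bigl(\nu(\theta K+(1-\theta)K')\bigr)\ge\theta\,\Phi^{-1}(\nu(K))+(1-\theta)\,\Phi^{-1}(\nu(K')).
\]
\item[(v)] \textup{\citep[Theorems~2.6.4 and~2.8.3]{VW}} For a countable class $\cC$ of finite VC dimension, the bounded-Lipschitz distance in $\ell_\infty(\cC)$ between $\sqrt n(P_n-P)$ and $G_P$ tends to zero uniformly in $P$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Moderate deviations]\label{lem:mdp}
Suppose that $\varepsilon_n\to0$ and $t_n=\sqrt n\,\varepsilon_n\to\infty$, and let $f_n=(F_n-\mathrm{id})/\varepsilon_n$. For every continuous piecewise linear $g$ with $g(0)=g(1)=0$, every $\eta>0$ and every $\rho\in(0,1/2)$,
\[
\PP(\|f_n-g\|_\infty<\eta)\ge e^{-(J(g)+o(1))t_n^2},\qquad
\PP(\osc_\rho(f_n)>1)\le e^{-(c(\rho)-o(1))t_n^2},
\]
where $J(g)=\frac12\int_0^1g'(u)^2\,du$ and $c(\rho)=1/(2\rho(1-\rho))$.
\end{lemma}

\begin{proof}
This is standard, and we include the deduction. By Lemma~\ref{lem:known}(i), for fixed $\eta'>0$ and large $n$,
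\[
\PP(\|f_n-B/t_n\|_\infty>\eta')\le2n^2e^{-\eta't_n\sqrt n/6}.
\]
Both $t_n^2$ and $\log n$ are $o(t_n\sqrt n)$, so this is eventually smaller than $e^{-Ct_n^2}$ for every $C$.

By Schilder's theorem and the contraction principle \citep{DZ}, $B/t_n$ satisfies a large deviation principle in $C[0,1]$ with speed $t_n^2$. The rate function equals $J$ on absolutely continuous functions vanishing at $0$ and $1$, and is infinite elsewhere. Its lower bound, applied to the open ball of radius $\eta/2$ around $g$, gives the first claim.

For the second claim, fix $s\in(0,1)$. If $g(0)=g(1)=0$ and $g$ has an increment of absolute value at least $s$ over an interval of length $u\le\rho$, then the Cauchy--Schwarz inequality gives
\[
J(g)\ge\frac{s^2}{2u}+\frac{s^2}{2(1-u)}=s^2c(u)\ge s^2c(\rho).
\]
Apply the large deviation upper bound to the closed set $\{\osc_\rho\ge s\}$, take $\eta'=(1-s)/2$, and let $s\uparrow1$.
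\end{proof}

\end{document}
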